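\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uJ}{\underline J}

\title{\bf Primal--Dual Learning against Adversaries with a Moving Multiplier:\\
Optimal $\sqrt{mT}$ Rates under Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an adversary shares control of the dynamics, its worst behavior for the reward differs from its worst behavior for each safety constraint. This defeats Lagrangian scalarization, the usual route to efficient constrained reinforcement learning with function approximation.

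We show that the method can be repaired by \textbf{redrawing the multiplier after every action of the adversary}. In linear Markov games with an arbitrary state space, $d$ features, horizon $H$ and $m$ constraints, our algorithm \texttt{MM-LSVI} has cancellation-free regret and violation $\widetilde O(d^3H^{7/2}\sqrt{mT})$ over $T$ episodes. This holds against \textbf{any adaptive adversary}, which the learner observes but does not control. No Slater condition or planning oracle is needed, and for fixed $m$ the computation is polynomial. The rate $\sqrt{mT}$ is optimal already for $d=2$ and $H=3$. If the learner also plays the adversary during training and knows one strictly safe policy, it attains $\sqrt T$ regret with \textbf{zero violation against all adversaries}. The main tool is a confidence bound for value iteration with an auxiliary variable, whose width grows only with the square root of the number of bits in that variable.
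\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often deployed next to other decision makers whose actions affect both performance and safety. A warehouse robot, for example, must finish deliveries and preserve its battery while other vehicles compete for the aisles. One way of obstructing it wastes time, and another wastes charge. The robot has to withstand both with a single policy.

Ganguly, Pandit and Ghosh~\cite{source} formulated this as constrained RL with an explicit adversarial policy $\bar\pi$. With a return $J_0$ and utilities $J_1,\dots,J_m$ (they take $m=1$), the problem is
\begin{equation}\label{eq:opt}
\OPT=\sup_{\pi}\ \min_{\bar\pi}J_0(\pi,\bar\pi)
\quad\text{s.t.}\quad
\min_{\bar\pi}J_j(\pi,\bar\pi)\ge b_j,\qquad j=1,\dots,m .
\end{equation}
They observed that the minima are attained by different adversaries, concluded that the standard primal--dual method does not apply, and used a rectified penalty with weight $\lambda$. Their regret bound scales as $\lambda\sqrt T$ and their violation bound contains $T/\lambda$, so the two balance at $T^{3/4}$. Both are exponential in the horizon. The learner must also choose the adversary's policy and solve a max--min problem over policies in every episode.

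With only the adversary or only the constraint, much more is known. Least-squares value iteration gives $\sqrt T$ guarantees on arbitrarily large state spaces under linear function approximation~\cite{xie,ghosh22}. We ask: \emph{can an agent learn efficiently, on a large state space, when the adversary and the constraints are present together?}

We answer yes with Moving-Multiplier Least-Squares Value Iteration (\texttt{MM-LSVI}). Its policies carry a Lagrange multiplier as memory and redraw it during the episode, to compensate the objective that the adversary has just attacked.

The main difficulty is statistical. The value at one multiplier depends on the next-step regression coefficients at \emph{all} multipliers. The value functions therefore have $T^{\Theta(m)}$ parameters, and the usual covering argument does not give $\sqrt T$. We constrain the regression so that every value function can be compressed to a few sampled states, and we use this compression in place of the parameter count.

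\medskip\noindent\textbf{Main Contributions.}
\begin{enumerate}
\item \texttt{MM-LSVI} has $\widetilde O(\mathrm{poly}(d,H)\sqrt{mT})$ regret and violation against an uncontrolled adversary (Theorem~\ref{thm:main}). For fixed $m$ it is, to our knowledge, the first algorithm for \eqref{eq:opt} with function approximation that is both statistically and computationally efficient.
\item When the learner controls the adversary, as in \cite{source}, the guarantees hold for the worst-case values of the played policies. Given a strictly safe policy, the violation is zero (Theorem~\ref{thm:self}). This settles, for linear games, the zero-violation question raised in \cite{source}.
\item No algorithm improves on $\sqrt{mT}$ (Theorem~\ref{thm:lower}).
\item Value iteration with an auxiliary variable in a finite set $I$ admits confidence width $\widetilde O(\mathrm{poly}(d,H)\sqrt{\log|I|})$ (Theorem~\ref{thm:fit}). Counting parameters gives $\sqrt{|I|}$ in place of $\sqrt{\log|I|}$.
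\end{enumerate}

\subsection{Related Literature}

\textbf{CMDP:} For constrained MDPs with the linear structure of \cite{jin}, $\sqrt T$ bounds are known for signed violation~\cite{ghosh22}, for cancellation-free violation~\cite{ghosh24}, and under episode-wise safety~\cite{kit25}. Strict feasibility was recently removed in \cite{strong}. These methods have no adversary in the dynamics and keep the multiplier fixed during an episode. We do not improve their dependence on $d$ and $H$.

\textbf{Unconstrained Markov Games:} Xie et al.~\cite{xie} obtain $\sqrt T$ regret in linear Markov games, with controlled or uncontrolled opponents. Pairing an optimistic agent with a pessimistic training adversary appears in \cite{curi,exploiter}, and our auditor follows that idea.

\textbf{Robust CMDP and Constrained Games:} Robust CMDPs can have a duality gap~\cite{ma}. With many constraints, they are NP-hard over stationary policies~\cite{kit26}. Ganguly and Ghosh~\cite{gg} treat the tabular case with a generative model by adding a budget to the state. Ding et al.~\cite{ding} study tabular constrained games with independent transitions. Approachability~\cite{yu} controls payoffs averaged over episodes, which allows unsafe episodes to cancel against safe ones.

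\textbf{Ideas Used Here:} Recursions on sets of promised payoffs come from \cite{aps} and, for multi-objective games, \cite{chen}. A weight vector that reacts to the opponent's actions is familiar from games with incomplete information~\cite{am}. Our confidence bound combines Maurey's sampling argument~\cite{pisier}, Dudley's chaining, non-expansive fitting~\cite{gordon}, multiple importance sampling~\cite{veach}, and the coupling used in smoothed online learning~\cite{hrs,block}. The lower bound is in the spirit of \cite{feldman}.

\section{Problem Formulation}\label{sec:pf}

The state space $\mathcal S$ is a standard Borel space. The action sets $\mathcal A$ and $\bar{\mathcal A}$ are finite. Each episode starts from a fixed state $s_1$ and has $H$ steps. At step $h$ the players act simultaneously and then observe each other's actions. We write $x=(s,a,\bar a)$.

As in \cite{source}, the reward and the $m\ge1$ utilities are known. They form a vector $g_h(x)\in[0,1]^{m+1}$, with the reward in coordinate $0$, and need not be linear in any features. Policies may be randomized and history-dependent. Define
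\[
J(\pi,\bar\pi)=\E\sum_{h=1}^H g_h(x_h),\qquad \uJ_j(\pi)=\min_{\bar\pi}J_j(\pi,\bar\pi).
\]
We assume that \eqref{eq:opt} is feasible. Vector inequalities are coordinatewise, $\osc(z)=\max_jz_j-\min_jz_j$, and $\|v\|_G^2=v^\top Gv$. The letter $c$ denotes positive absolute constants that may change from line to line. The notation $\widetilde O$ hides polylogarithmic factors in $dHmT/\delta$.

\medskip\noindent\textbf{Why a Fixed Multiplier Fails:} Take $H=2$, $m=1$ and $b_1=1$. The adversary first selects the payoff $(1,0)$ or $(0,1)$. Both choices lead to the same state, where the agent selects $(1,0)$ or $(0,1)$. By selecting the other vector, the agent guarantees $(1,1)$. Every mixture of Markov policies, however, has $\uJ_0+\uJ_1=1$. The agent must change its priorities in response to the adversary.

\paragraph{Learning Metric}
In episode $t$ the learner announces $\pi_t$. The adversary, who knows the model and the past, then picks $\bar\pi_t$. We measure
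\[
R_T=\sum_{t=1}^T\big[\OPT-J_0(\pi_t,\bar\pi_t)\big]_+,\qquad
V_T=\sum_{t=1}^T\max_{1\le j\le m}\big[b_j-J_j(\pi_t,\bar\pi_t)\big]_+ .
\]
The \emph{robust} versions $\bar R_T$ and $\bar V_T$ have $\uJ_j(\pi_t)$ in place of $J_j(\pi_t,\bar\pi_t)$. An uncontrolled adversary may never reveal its best action, so we bound the robust versions when the learner chooses the adversary's actions during training.

\paragraph{Statistical Model}
\begin{assumption}\label{as:lin}
For each $h<H$ there are a known map $\phi_h(x)\in\R^d$, an unknown map $\psi_h(s')\in\R^d$ and an unknown probability measure $\rho_h$ such that
\[
P_h(ds'\mid x)=\ip{\phi_h(x)}{\psi_h(s')}\,\rho_h(ds'),\qquad
\ip{\phi_h(x)}{\psi_h(s')}\ge0,\quad \|\phi_h(x)\|_2\le1,\quad\|\psi_h(s')\|_1\le d .
\]
\end{assumption}
This is the linear model of \cite{jin,xie}. If its $d$ signed measures have a vector of total variations of norm at most $\sqrt d$, take $\rho_h$ proportional to the sum of their absolute values. The model includes all tabular games. It neither contains nor is contained in the additive-noise model of \cite{source}. For bounded $V$ put $\theta_h^*(V)=\int\psi_hV\,d\rho_h$, so that $P_hV(x)=\ip{\phi_h(x)}{\theta^*_h(V)}$.

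\section{The Moving-Multiplier LSVI Algorithm}

\subsection{Optimistic and Pessimistic Value Estimation}

Let $I$ be a finite set. A \emph{backup} on $I$ is a measurable family of maps
\[
\Psi_h(s,w,\cdot):[0,H-h]^{\mathcal A\times\bar{\mathcal A}\times I}\to[0,H-h+1],\qquad s\in\mathcal S,\ w\in I,
\]
each $1$-Lipschitz in the maximum norm. Fix a sign $\sigma\in\{+1,-1\}$ and a radius $\beta$. Given finitely supported maps $\mu_h:\mathcal S\to\R^d$ and matrices $0\preceq G_h\preceq \mathrm{Id}$, put $Q_H=0$ and define, backward in $h$,
\begin{equation}\label{eq:rec}
\begin{aligned}
\theta_h(w)&=\sum_{s'}\mu_h(s')D_{h+1}(s',w),\\
Q_h(x,w)&=\operatorname{clip}_{[0,H-h]}\big(\ip{\phi_h(x)}{\theta_h(w)}+\sigma\beta\|\phi_h(x)\|_{G_h}\big),\\
D_h(s,w)&=\Psi_h\big(s,w,Q_h(s,\cdot,\cdot,\cdot)\big).
\end{aligned}
\end{equation}

The routine $\textsc{Fit}(\Psi,\sigma)$ chooses $\mu_h$ and $G_h$ from episodes $i=1,\dots,n$. For $h=H-1,\dots,1$, with $\phi_h^i=\phi_h(x^i_h)$, it computes
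\[
\Lambda_h=\mathrm{Id}+\sum_i\phi_h^i(\phi_h^i)^\top,\qquad G_h=\Lambda_h^{-1},\qquad
\theta^{\rm LS}_h(w)=\Lambda_h^{-1}\sum_i\phi_h^iD_{h+1}(s^i_{h+1},w).
\]
It then minimizes $\max_w\|\theta_h(w)-\theta_h^{\rm LS}(w)\|_{\Lambda_h}$, to additive accuracy $1$, over maps $\mu_h$ supported on the observed states $s_{h+1}^i$ and satisfying
\begin{align}
\sum_{s'}\|\mu_h(s')\|_1&\le 2d,\label{eq:c1}\\
\sum_{s'}|\ip{\phi_h(s,a,\bar a)}{\mu_h(s')}|&\le1+1/H\qquad\text{for all }a,\bar a.\label{eq:c2}
\end{align}
Condition \eqref{eq:c2} is imposed only at the observed states $s=s_h^i$. The program is convex, and $\mu_h=0$ is feasible.

\subsection{The \texttt{MM-LSVI} Algorithm}

Let $\W$ be the set of probability vectors on $\{0,\dots,m\}$ whose entries are multiples of $1/((m+1)T)$. It contains the unit vectors, is a $1/T$-net of the simplex in $\ell_1$, and has size at most $((m+1)T+1)^m$. Its elements are normalized multipliers. For $m=1$, the usual $\lambda$ corresponds to $w=(1,\lambda)/(1+\lambda)$. All ties below are broken by a fixed measurable rule.

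\medskip\noindent\textbf{Planner.} Given $Q_h$, let $K_h(s)$ be the set of \emph{promises} $z\in\R^{m+1}$ for which there are a distribution $\alpha$ on $\mathcal A$ and continuation vectors $y_{a\bar a}\in\R^{m+1}$ with
\begin{equation}\label{eq:lp}
\begin{gathered}
z\le\sum_a\alpha_a\big(g_h(s,a,\bar a)+y_{a\bar a}\big)\quad\text{for all }\bar a,\qquad \osc(z)\le H,\\
\ip{w'}{y_{a\bar a}}\le Q_h(s,a,\bar a,w'),\qquad \osc(y_{a\bar a})\le H\qquad\text{for all }a,\bar a\text{ and }w'\in\W .
\end{gathered}
\end{equation}
The planner's backup on $I=\W$ is
\[
\Psi^{\rm P}_h(s,w,Q_h)=\max_{z\in K_h(s)}\ip wz .
\]
This is a linear program in $z$, $\alpha$ and the products $\alpha_ay_{a\bar a}$, where we take $y_{a\bar a}=0$ if $\alpha_a=0$.

To see that $\Psi^{\rm P}$ is a backup, note that $z=0$, $y=0$ is feasible and that the unit vectors in $\W$ force $z_j\le H-h+1$. If $Q_h$ decreases by at most $\varepsilon$, subtracting $\varepsilon$ from all coordinates of $z$ and $y$ restores feasibility. This gives the Lipschitz property.

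The planner runs $\textsc{Fit}(\Psi^{\rm P},+1)$. For $h\ge2$, let $z_h(s,w)$, $\alpha_h(\cdot\mid s,w)$ and $y_h(x,w)$ denote a maximizer. Since $\ip w{z_h(s,w)}\ge0$ and the oscillation is at most $H$, we have $z_h(s,w)\in[-H,H]^{m+1}$. For $h=1$, take instead a promise $z^\circ\in K_1(s_1)$ that maximizes $z_0$ subject to $z_j\ge b_j$ for $j\ge1$, with its $\alpha_1$ and $y_1$. If there is none, drop these inequalities. The first step does not use $w$.

\medskip\noindent\textbf{Tracker.} The agent must deliver the continuation vector on average over the next state. For every $w'$, the tracker estimates $P_hz_{h+1}(\cdot,w')(x)$ by ordinary ridge regression on its own data set:
\[
\hat z_h(x,w')=\sum_i\phi_h(x)^\top\Lambda_h^{-1}\phi_h^i\;z_{h+1}(s^i_{h+1},w').
\]
It then takes a distribution on $\W$,
\begin{equation}\label{eq:track}
q_h(\cdot\mid x,w)\in\arg\max_q\ \min_j\Big(\sum_{w'}q(w')\hat z_h(x,w')-y_h(x,w)\Big)_j .
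\end{equation}
Maximizers can depend discontinuously on the planner's data. For this reason the tracker uses only episodes played after the planner was last computed.

\medskip\noindent\textbf{Auditor.} This component is used only when the learner controls the adversary. It runs $\textsc{Fit}(\Psi^{\rm A},-1)$ on $I=\W\times\{0,\dots,m\}$, where
\[
\Psi^{\rm A}_h(s,(w,j),Q_h)=\min_{\bar a}\sum_a\alpha_h(a\mid s,w)\Big(g_{h,j}(x)+\sum_{w'}q_h(w'\mid x,w)\,Q_h(x,(w',j))\Big),
\]
and $q_H$ is arbitrary. Let $U_j$ be the resulting value at $s_1$ for coordinate $j$. The auditor picks a $j$ that maximizes $z^\circ_j-U_j$ and reports $\Delta=[z_j^\circ-U_j]_+$. During the episode it plays the minimizing $\bar a$ at $(s_h,(w_h,j))$.

We say that a data set has \emph{doubled} if, for some $h$, its $\det\Lambda_h$ is more than twice its value when the corresponding component was last computed.

\begin{algorithm}[h]
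\caption{\texttt{MM-LSVI}}
\begin{algorithmic}[1]
\State Start with empty data sets for the planner, tracker and auditor.
\For{$t=1,\dots,T$}
\State If $t=1$ or the planner's data have doubled, compute the planner and empty the tracker's data.
\State If the planner was just computed or the tracker's data have doubled, compute the tracker and empty the auditor's data.
\State If the learner controls the adversary, compute the auditor.
\For{$h=1,\dots,H$}
\State Play $a_h\sim\alpha_h(\cdot\mid s_h,w_h)$ and observe $\bar a_h$.
\State If $h<H$, draw $w_{h+1}\sim q_h(\cdot\mid x_h,w_h)$ and observe $s_{h+1}$.
\EndFor
\State Add the episode to the three data sets.
\EndFor
\end{algorithmic}
\end{algorithm}

Both calls to \textsc{Fit} use the radius of Theorem~\ref{thm:fit} with $B=\log(3(m+1)|\W|)$ and failure probability $\delta/(8T)$. Thus $\beta=\widetilde O(d^{5/2}H^{5/2}\sqrt m)$.

\section{Theoretical Results}

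All proofs are in the Appendix.

\begin{theorem}[Uncontrolled adversary]\label{thm:main}
Under Assumption~\ref{as:lin}, against any adaptive adversary and with probability at least $1-\delta$, \texttt{MM-LSVI} satisfies
\[
R_T+V_T=\widetilde O\big(d^3H^{7/2}\sqrt{mT}\big).
\]
Its computation consists of ridge regressions, linear programs and second-order cone programs whose number and size are polynomial in $d,H,T,|\mathcal A|,|\bar{\mathcal A}|$ and $|\W|$.
\end{theorem}

The bound is independent of the numbers of states and actions, and the benchmark is the best feasible history-dependent policy. For one constraint, $|\W|=2T+1$.

\begin{theorem}[Controlled adversary]\label{thm:self}
Under Assumption~\ref{as:lin}, let the auditor play the adversary. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $\bar R_T+\bar V_T=\widetilde O(d^4H^{9/2}\sqrt{mT})$.
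\item[(b)] Suppose that a policy $\pi^{\rm s}$ and a margin $\xi>0$ are known, with $\uJ_j(\pi^{\rm s})\ge b_j+\xi$ for all $j\ge1$. Let $\pi_t$ be the mixture that runs the next episode of \texttt{MM-LSVI} with probability $\xi/(\xi+\Delta)$, and otherwise runs $\pi^{\rm s}$ and discards the data. Then
\[
\bar V_T=0,\qquad \bar R_T=\widetilde O\big((1+H/\xi)\,d^4H^{9/2}\sqrt{mT}\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $T\ge m\ge2$. For every learner there are a feasible game satisfying Assumption~\ref{as:lin} with $d=2$ and $H=3$, and an adaptive adversary, such that $\E[R_T+V_T]\ge c\sqrt{mT}$.
\end{theorem}

Hence the dependence on $m$ and $T$ in Theorem~\ref{thm:main} is optimal up to logarithms. The hard games have $2^{\Theta(m)}$ actions. Their constraints force the agent to carry $\Theta(m)$ bits, chosen by the adversary, across a transition of rank two. If the adversary always played the same action, the problem would be a two-armed bandit and the factor $\sqrt m$ would disappear.

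The upper bounds rest on the following result, which applies to any backup.

\begin{theorem}[Confidence bound]\label{thm:fit}
Fix a backup on $I$, a sign, $\delta\in(0,1)$ and $B\ge\log(3|I|)$. Put
\[
\iota=\log(4dHTB/\delta),\qquad \beta=c_0\,d^{5/2}H^{5/2}B^{1/2}\iota^{3/2},
\]
where $c_0\ge3$ is a sufficiently large absolute constant. Let episodes be collected by any non-anticipating rule under Assumption~\ref{as:lin}. With probability at least $1-\delta$, for every $n\le T$, \textsc{Fit} on the first $n$ episodes satisfies
\[
\big\|\theta_h(w)-\theta_h^*(D_{h+1}(\cdot,w))\big\|_{\Lambda_h}\le\beta\qquad\text{for all }h<H,\ w\in I .
\]
\end{theorem}

The proof has three parts. First, \eqref{eq:c2} prevents errors from growing across steps, so each $\mu_h$ can be replaced by about $\mathrm{poly}(d,H)B/\varepsilon^2$ atoms at a cost of $\varepsilon$. Second, a coupling places all observed states in a small pool drawn in advance, so each atom has a short description. The value functions then have metric entropy of order $\varepsilon^{-2}$, at which chaining loses only a logarithm. Third, importance weights show that some accurate $\mu_h$ satisfies \eqref{eq:c1} and \eqref{eq:c2}.

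\section{Conclusions and Future Work}

The mismatch between the reward adversary and the constraint adversaries rules out a fixed multiplier, but a moving multiplier suffices for efficient learning in linear games. The resulting rate $\sqrt{mT}$ is optimal.

We have not optimized the powers of $d$ and $H$. The computation is exponential in $m$; exact planning with a growing number of objectives is already PSPACE-hard~\cite{chen}. It remains open whether small action sets allow a logarithmic dependence on $m$, and whether Theorem~\ref{thm:fit} extends to nonlinear function classes.

\appendix
\section{Proofs}

The standard inequalities that we use are stated at the end, as Propositions~\ref{p:mart} and~\ref{p:pot}.

\subsection{The confidence bound}

Use the parameters of Theorem~\ref{thm:fit}. Fix sets $X_2,\dots,X_H\subset\mathcal S$, each of size at most $n_0=T\lceil d\iota\rceil$. A \emph{scheme from step $\ell$} is a list $(\mu_h,G_h)_{\ell\le h<H}$ in which $0\preceq G_h\preceq\mathrm{Id}$, and $\mu_h$ is supported on $X_{h+1}$ and satisfies \eqref{eq:c1}. It is \emph{stable} if, for every $h>\ell$, condition \eqref{eq:c2} holds at all $s$ in the support of $\mu_{h-1}$.

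Let $\mathcal V_\ell$ be the set of functions $D_\ell(\cdot,w)$ that \eqref{eq:rec} produces from stable schemes. This class depends on $X_{\ell+1},\dots,X_H$, but not on $X_\ell$.

\begin{lemma}\label{l:cover}
For $1/T\le\varepsilon\le H$, the class $\mathcal V_\ell$ has an $\varepsilon$-cover in the supremum norm of size at most $\exp(\Gamma^2/\varepsilon^2)$, where $\Gamma^2=c\,d^4H^5B\iota\log c_0$.
\end{lemma}

\begin{proof}
Put $\varepsilon'=\varepsilon/(10dH)$ and $k=\lceil25d^2H^2B/\varepsilon'^2\rceil$. Given a stable scheme, we build another scheme $(\tilde\mu_h,\tilde G_h)$ backward in $h$. It need not be stable.

Suppose that $\tilde D_{h+1}$ has been built. Call a map an \emph{atom} if it is zero, or if it equals $\pm2d$ times a coordinate vector at one point of $X_{h+1}$ and vanishes elsewhere. By \eqref{eq:c1}, $\mu_h$ is the mean of a random atom. Let $\tilde\mu_h$ be the average of $k$ independent copies.

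For each $w$, the vector $\sum_{s'}\tilde\mu_h(s')\tilde D_{h+1}(s',w)$ is an average of $k$ independent vectors of norm at most $2dH$. Its expected distance from its mean is at most $2dH/\sqrt k$. By McDiarmid's inequality, the distance exceeds $2dH(1+\sqrt{2B})/\sqrt k\le\varepsilon'$ with probability at most $e^{-B}<1/|I|$. So some outcome satisfies
\[
\Big\|\sum_{s'}(\tilde\mu_h-\mu_h)(s')\,\tilde D_{h+1}(s',w)\Big\|_2\le\varepsilon'\qquad\text{for all }w .
\]
Choose $\tilde G_h$ near $G_h$ in a fixed Frobenius net of radius $(\varepsilon'/\beta)^2$. This changes the bonus by at most $\varepsilon'$.

Let $E_{h+1}$ be the maximum of $|D_{h+1}-\tilde D_{h+1}|$ over the support of $\mu_h$ and over $I$. For every $x$ and $w$,
\[
|Q_h-\tilde Q_h|(x,w)\le2\varepsilon'+E_{h+1}\sum_{s'}|\ip{\phi_h(x)}{\mu_h(s')}| .
\]
We have $E_H=0$. For $h>\ell$, stability and the Lipschitz property give $E_h\le2\varepsilon'+(1+1/H)E_{h+1}$, so $E_h\le4H\varepsilon'$. At step $\ell$ we use \eqref{eq:c1} instead, and obtain at \emph{every} state
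\[
|D_\ell-\tilde D_\ell|\le2\varepsilon'+8dH\varepsilon'\le\varepsilon .
\]
The logarithm of the number of possible functions $\tilde D_\ell(\cdot,w)$ is at most
\[
B+Hk\log(2dn_0+1)+Hd^2\log\big(1+2\sqrt d\,\beta^2/\varepsilon'^2\big)\le\Gamma^2/\varepsilon^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:chain}
Let $s_1,\dots,s_n$, with $n\le T$, be adapted to a filtration, with conditional laws $P_i$. Let $F_i$ be predictable bounded functions on $\mathcal S$. Let $\mathcal V$ be a class of $[0,H]$-valued functions that has covers as in Lemma~\ref{l:cover}, known at time zero. Put
\[
S(V)=\sum_i\big(F_i(s_i)V(s_i)-P_i(F_iV)\big),\qquad \Sigma=\sum_i\big(F_i(s_i)^2+P_iF_i^2\big).
\]
For fixed $\tau>0$ and $L\ge1$, with probability at least $1-e^{-L}$,
\[
\Sigma\le\tau^2\quad\Longrightarrow\quad\sup_{V\in\mathcal V}|S(V)|\le c\tau\big(\Gamma\log(2HT)+H\sqrt L\big).
\]
\end{lemma}

\begin{proof}
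Fix $f$ with $|f|\le\varepsilon$. The squared increments of $S(f)$ and their conditional expectations sum to at most $3\varepsilon^2\Sigma$. Proposition~\ref{p:mart}(i) gives
\[
\Pr\big(|S(f)|\ge y,\ \Sigma\le\tau^2\big)\le2\exp\big(-y^2/(6\varepsilon^2\tau^2)\big).
\]
Let $\varepsilon_k=H2^{-k}$ for $0\le k\le K=\lfloor\log_2(HT)\rfloor$. Let $V_k$ approximate $V$ in the $\varepsilon_k$-cover, with $V_0=0$. There are at most $\exp(2\Gamma^2/\varepsilon_k^2)$ differences $V_k-V_{k-1}$, each bounded by $3\varepsilon_k$. By a union bound, outside an event of probability $e^{-L}$, the condition $\Sigma\le\tau^2$ implies
\[
|S(V_k-V_{k-1})|\le c\tau\big(\Gamma+\varepsilon_k\sqrt{L+k}\big)\qquad\text{for all }V\text{ and }1\le k\le K.
\]
By Cauchy--Schwarz, $|S(V-V_K)|\le\varepsilon_K\sqrt{2n\Sigma}\le3\tau$. Summing over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
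\emph{Step 1: pools of states.} Generate each transition by rejection sampling. For episode $i$ and step $h$, use a separate sequence of independent proposals $s'\sim\rho_h$, and accept each with probability $\ip{\phi_h^i}{\psi_h(s')}/d$. The first accepted proposal has law $P_h(\cdot\mid x_h^i)$, and each trial succeeds with probability $1/d$.

Let $X_{h+1}$ consist of the first $\lceil d\iota\rceil$ proposals at step $h$ of each of the $T$ episodes. Except with probability $HTe^{-\iota}\le\delta/2$, every observed state lies in its pool. On that event, every function $D_{h+1}(\cdot,w)$ computed by \textsc{Fit} belongs to $\mathcal V_{h+1}$.

Fix $h$ and $n$. Abbreviate $s_i=s^i_{h+1}$, $\phi_i=\phi_h^i$ and $P_i=P_h(\cdot\mid x_h^i)$, and drop $h$ from $\psi,\rho,\Lambda,\theta^*$. Reveal $X_{h+2},\dots,X_H$ at time zero, which fixes $\mathcal V_{h+1}$ and its covers. The randomness used to generate $s_i$ is independent of these pools and of the history up to $x_h^i$. So $s_i$ still has conditional law $P_i$.

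\emph{Step 2: concentration.} Put $L=c\,d\iota$ and $C=16dH^2L$. For $u\in\R^d$, define
\[
\omega_u(s)=\frac1{[\ip u{\psi(s)}]_++C}.
\]
Let $p$ be either the constant $1$ or $\ip\phi{\psi(\cdot)}$, with $\phi$ in the range of $\phi_h$. In both cases $0\le p\le d$ and $\int p\,d\rho=1$. We apply
\begin{itemize}
\item Proposition~\ref{p:mart}(ii) to $p(s_i)\omega_u(s_i)$, with $R=d/C$ and $\eta=1/(4H)$;
\item Lemma~\ref{l:chain} with $\tau^2=4d$, both to $F_i\equiv\ip v{\phi_i}$ and to $F_i=\ip v\psi\,\omega_u$.
\end{itemize}
On $\|u\|_2,\|v\|_2\le T+1$, all sums in these statements are Lipschitz in $(u,v,\phi)$, uniformly in $V$, with a constant polynomial in $dHT$. There is therefore a net of parameters, of log-size $O(d\iota)$, such that rounding to it changes each sum by at most $1/(8H)$. Take a union bound over the net, $h$ and $n$, with the constant in $L$ large enough. With probability at least $1-\delta/2$, for all parameter values,
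\begin{align}
\sum_iP_i(p\,\omega_u)\le1&\ \Longrightarrow\ \sum_ip(s_i)\omega_u(s_i)\le\Big(1+\frac1{4H}\Big)\Big(1+\frac1{8H}\Big)+\frac3{8H}\le1+\frac1H,\label{eq:mass}\\
\Sigma\le3d&\ \Longrightarrow\ \sup_{V\in\mathcal V_{h+1}}|S(V)|\le\beta_1:=c\sqrt d\,\big(\Gamma\iota+H\sqrt L\big).\label{eq:unif}
\end{align}

\emph{Step 3: least squares is accurate.} For $V\in\mathcal V_{h+1}$, let $\theta^{\rm LS}(V)=\Lambda^{-1}\sum_i\phi_iV(s_i)$. Then
\[
\Lambda\big(\theta^{\rm LS}(V)-\theta^*(V)\big)=\sum_i\phi_i\big(V(s_i)-P_iV\big)-\theta^*(V).
\]
If $\|v\|_\Lambda\le1$, the choice $F_i\equiv\ip v{\phi_i}$ has $\Sigma\le2$. Taking the supremum over such $v$ in \eqref{eq:unif} gives
\begin{equation}\label{eq:ls}
\|\theta^{\rm LS}(V)-\theta^*(V)\|_\Lambda\le\beta_1+dH .
\end{equation}

\emph{Step 4: an accurate feasible point exists.} Take $u=\sum_i\phi_i$ and $A(s)=\ip u{\psi(s)}\ge0$. Then $\sum_iP_i=A\rho$ and $\omega_u=1/(A+C)$. Define
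\[
\mu^\dagger(s)=\sum_{i:\,s_i=s}\psi(s)\,\omega_u(s).
\]
Since $\sum_iP_i(p\,\omega_u)=\int pA/(A+C)\,d\rho\le1$, the conclusion of \eqref{eq:mass} holds. With $p=1$, it gives $\sum_i\omega_u(s_i)\le2$, and hence \eqref{eq:c1}. With $p=\ip\phi\psi$, it gives \eqref{eq:c2}. So $\mu^\dagger$ is feasible.

Because $0\le\ip{\phi_i}\psi\le d$, we have pointwise
\begin{equation}\label{eq:psi}
\|\psi\|_\Lambda^2=\|\psi\|_2^2+\sum_i\ip{\phi_i}\psi^2\le d^2+dA\le d/\omega_u .
\end{equation}
If $\|v\|_{\Lambda^{-1}}\le1$, then $F_i=\ip v\psi\,\omega_u$ satisfies $F_i^2\le d\,\omega_u$. Hence $\Sigma\le2d+d$, and \eqref{eq:unif} yields
\[
\Big\|\sum_s\mu^\dagger(s)V(s)-\int\psi V\frac A{A+C}\,d\rho\Big\|_\Lambda\le\beta_1 .
\]
The integral differs from $\theta^*(V)$ by $\int\psi V\,C\omega_u\,d\rho$. By \eqref{eq:psi} and $\omega_u\le1/C$, this has $\Lambda$-norm at most $H\sqrt{dC}$.

\emph{Step 5: conclusion.} By Step 4 and \eqref{eq:ls}, the objective of \textsc{Fit} at $\mu^\dagger$ is at most $2\beta_1+dH+H\sqrt{dC}$. The computed $\mu_h$ is worse by at most $1$. Applying \eqref{eq:ls} once more,
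\[
\|\theta_h(w)-\theta^*(D_{h+1}(\cdot,w))\|_\Lambda\le3\beta_1+2dH+H\sqrt{dC}+1
\le c\sqrt{\log c_0}\;d^{5/2}H^{5/2}B^{1/2}\iota^{3/2}.
\]
This is at most $\beta$ when $c_0$ is large enough.
\end{proof}

\subsection{Regret and violation}

Superscripts P, T and A refer to the planner, tracker and auditor in use in a given episode. For $h<H$, define the widths
\[
e^{\rm P}_h(x)=\beta\|\phi_h(x)\|_{(\Lambda_h^{\rm P})^{-1}},\qquad
e^{\rm T}_h(x)=\beta'\|\phi_h(x)\|_{(\Lambda_h^{\rm T})^{-1}},\qquad
e^{\rm A}_h(x)=\beta\|\phi_h(x)\|_{(\Lambda_h^{\rm A})^{-1}},
\]
where $\beta'=dH+H\sqrt{d\log(1+T)+2B+2\log(8HT/\delta)}=\widetilde O(dH\sqrt m)$.

Apply Theorem~\ref{thm:fit} to the planner. The auditor's backup is determined when its data are emptied, so the theorem also applies to it, conditionally on the past at each such time. Likewise, the tracker's regression targets are determined when its data are emptied. Proposition~\ref{p:mart}(iii) and the identity in Step 3 apply to each coordinate of each target. A union bound over starting times and targets shows that, with probability at least $1-3\delta/8$, in all episodes and at all arguments,
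\begin{align}
P_hD^{\rm P}_{h+1}&\le Q_h^{\rm P}\le P_hD^{\rm P}_{h+1}+2e^{\rm P}_h,\label{eq:P}\\
\|\hat z_h-P_hz_{h+1}\|_\infty&\le e_h^{\rm T},\label{eq:T}\\
P_hD^{\rm A}_{h+1}-2e_h^{\rm A}&\le Q_h^{\rm A}\le P_hD^{\rm A}_{h+1}.\label{eq:A}
\end{align}
Clipping preserves these inequalities because $P_hD_{h+1}\in[0,H-h]$. The next three lemmas concern one episode whose estimates satisfy them. Write $\pi$ for the agent's policy in that episode.

\begin{lemma}[Optimism]\label{l:opt}
We have $z^\circ_0\ge\OPT$ and $z_j^\circ\ge b_j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Fix any policy $\pi'$. For a history ending in $s$ at step $h$, let $W_h\in[0,H]^{m+1}$ list the worst-case remaining payoffs of $\pi'$, with a separate adversary for each coordinate. Dynamic programming over histories gives
\[
W_{h,j}=\min_{\bar a}\sum_a\pi'(a)\big(g_{h,j}(s,a,\bar a)+(y_{a\bar a})_j\big),
\]
where $y_{a\bar a}$ is the mean of $W_{h+1}$ over the next state after $(a,\bar a)$, and $y_{a\bar a}=0$ if $h=H$.

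We show by backward induction that $W_h\in K_h(s)$. This is clear for $h=H$. For $h<H$, the induction hypothesis and \eqref{eq:P} give
\[
\ip w{y_{a\bar a}}\le P_hD^{\rm P}_{h+1}(\cdot,w)(x)\le Q^{\rm P}_h(x,w)\qquad\text{for all }w\in\W .
\]
The oscillation bounds in \eqref{eq:lp} hold because all these vectors lie in $[0,H]^{m+1}$. Thus $\uJ(\pi')\in K_1(s_1)$. Apply this to every feasible $\pi'$.
\end{proof}

\begin{lemma}[Promises are kept]\label{l:keep}
For every adversary $\bar\pi$, even one that sees the multipliers, and every $j$,
\[
z_j^\circ-J_j(\pi,\bar\pi)\le\frac{H^2}T+2\,\E_{\pi,\bar\pi}\sum_{h<H}(e_h^{\rm P}+e_h^{\rm T})(x_h).
\]
\end{lemma}

\begin{proof}
Fix $h<H$, $x$ and $w$. Put $y=y_h(x,w)$ and $\bar z(w')=P_hz_{h+1}(\cdot,w')(x)$. By \eqref{eq:lp} and \eqref{eq:P},
\[
\ip{w'}{\bar z(w')-y}\ge P_hD^{\rm P}_{h+1}(\cdot,w')(x)-Q^{\rm P}_h(x,w')\ge-2e_h^{\rm P}(x).
\]
Every probability vector $\lambda$ is within $1/T$ in $\ell_1$ of some $w'\in\W$. Since $\osc(\bar z(w')-y)\le2H$, this $w'$ satisfies $\ip\lambda{\bar z(w')-y}\ge-2e_h^{\rm P}(x)-H/T$. By the minimax theorem, a single distribution $q$ satisfies
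\[
\min_j\Big(\sum_{w'}q(w')\bar z(w')-y\Big)_j\ge-2e^{\rm P}_h(x)-H/T .
\]
By \eqref{eq:T}, the distribution chosen in \eqref{eq:track} loses at most a further $2e_h^{\rm T}(x)$.

Along the episode put $Z_1=z^\circ$, $Z_h=z_h(s_h,w_h)$ for $h\ge2$, and $Y_h=y_h(x_h,w_h)$. Given the past and $x_h$, the draws of $w_{h+1}$ and $s_{h+1}$ are independent. Therefore
\[
\E Y_{h,j}\le\E Z_{h+1,j}+2\,\E(e_h^{\rm P}+e_h^{\rm T})(x_h)+H/T .
\]
The two actions are conditionally independent, so \eqref{eq:lp} gives $\E Z_h\le\E[g_h(x_h)+Y_h]$. Finally, $Y_H\le0$ because $Q_H=0$. Summing over $h$ proves the claim.
\end{proof}

\begin{lemma}[The audit is a certificate]\label{l:audit}
We have $\uJ_j(\pi)\ge z^\circ_j-\Delta$ for every $j$. Moreover, with the auditor playing the adversary,
\[
\Delta\le\frac{H^2}T+2\,\E\sum_{h<H}(e^{\rm P}_h+e^{\rm T}_h+e^{\rm A}_h)(x_h).
\]
\end{lemma}

\begin{proof}
An adversary that sees $w_h$ and minimizes coordinate $j$ faces an MDP on pairs $(s,w)$. Its Bellman operator is $\Psi^{\rm A}$ composed with $P_h$. The upper bound in \eqref{eq:A} and backward induction show that $U_j$ is at most the optimal value of this MDP. That value is at most $\uJ_j(\pi)$, which proves the first claim.

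For the selected $j$ and the auditor's policy $\bar\pi$, telescoping the lower bound in \eqref{eq:A} gives $J_j(\pi,\bar\pi)-U_j\le2\,\E\sum_{h<H}e_h^{\rm A}(x_h)$. Adding Lemma~\ref{l:keep} proves the second claim.
\end{proof}

\begin{lemma}\label{l:sum}
Along every run, the totals of the realized widths $e^{\rm P}$, $e^{\rm T}$ and $e^{\rm A}$ over all episodes and steps are, respectively,
\[
\widetilde O(d^3H^{7/2}\sqrt{mT}),\qquad\widetilde O(d^2H^{5/2}\sqrt{mT}),\qquad\widetilde O(d^4H^{9/2}\sqrt{mT}).
\]
\end{lemma}

\begin{proof}
Let $N=1+dH\log_2(1+T)$. Since $\det\Lambda_h\le(1+T)^d$, the planner is computed at most $N$ times and the tracker at most $N^2$ times. The three data sets are therefore started at most $1$, $N$ and $N^2$ times.

At the start of each episode, the current determinants are at most twice those in use. By Proposition~\ref{p:pot} and Cauchy--Schwarz, a data set that is started $K$ times satisfies
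\[
\sum_{t,h}\|\phi_h(x_h^t)\|_{\Lambda_h^{-1}}\le H\sqrt{4KdT\log(1+T)} ,
\]
where $\Lambda_h$ is the matrix in use in episode $t$. Multiply by $\beta$, $\beta'$ and $\beta$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{l:opt} and~\ref{l:keep}, the regret and the violation in an episode are each at most $H^2/T$ plus twice the conditional expectation of $\sum_h(e_h^{\rm P}+e_h^{\rm T})(x_h)$. This sum lies in $[0,H(\beta+\beta')]$. By Proposition~\ref{p:mart}(ii), except with probability $\delta/8$, its conditional expectations total at most twice its realized values plus $2H(\beta+\beta')\log(8/\delta)$. Lemma~\ref{l:sum} gives the bound.

For the computation, note that backups, promises and tracker distributions are evaluated only at the at most $HT$ observed states. Each evaluation uses the stored regression coefficients and the linear programs \eqref{eq:lp} and \eqref{eq:track}. Each step of \textsc{Fit} is a second-order cone program of the stated size.
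\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
Lemmas~\ref{l:audit} and~\ref{l:sum} and Proposition~\ref{p:mart}(ii) give, as above,
\begin{equation}\label{eq:delta}
\sum_{t=1}^T\Delta_t=\widetilde O(d^4H^{9/2}\sqrt{mT}).
\end{equation}
By Lemmas~\ref{l:opt} and~\ref{l:audit}, $\Delta_t$ bounds both the robust regret and the robust violation in episode $t$. This proves (a).

For (b), put $p_t=\xi/(\xi+\Delta_t)$. The worst-case value of a mixture is at least the mixture of the worst-case values. Hence, for $j\ge1$,
\[
\uJ_j(\pi_t)\ge p_t(b_j-\Delta_t)+(1-p_t)(b_j+\xi)=b_j .
\]
Similarly,
\[
\OPT-\uJ_0(\pi_t)\le p_t\Delta_t+(1-p_t)H=(1+H/\xi)\,p_t\Delta_t .
\]
Since $\Delta_t\le H$, Proposition~\ref{p:mart}(ii) bounds $\sum_tp_t\Delta_t$ by twice the sum of $\Delta_t$ over the episodes given to \texttt{MM-LSVI}, plus $2H\log(8/\delta)$, except with probability $\delta/8$. Those episodes form an initial part of an ordinary run, so \eqref{eq:delta} applies.
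\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor m/2\rfloor$ and $\gamma=\sqrt{k/(64T)}\le1/8$. By the Gilbert--Varshamov bound, there is a code $\mathcal C\subset\{0,1\}^k$ of size at least $e^{k/8}$ whose pairwise Hamming distances exceed $k/4$. The unknown parameter is $\zeta\in\{\pm1\}^{\mathcal C}$. The game has three steps.
\begin{enumerate}
\item The adversary names $v\in\mathcal C$. Utilities $2i-1$ and $2i$ receive $1-v_i$ and $v_i$. The next state is fixed.
\item The agent picks $a\in\{\pm1\}$. The next state is $(aZ_u)_{u\in\mathcal C}$, where the signs $Z_u$ are independent and $\E Z_u=2\gamma\zeta_u$.
\item The agent names $v'\in\mathcal C$ and earns reward $(1+aZ_{v'})/2$. Utilities $2i-1$ and $2i$ receive $v_i'$ and $1-v'_i$.
\end{enumerate}
All other payoffs are zero. The first $2k$ thresholds equal $1$, and any remaining threshold is $0$. The payoffs are known functions of the state and actions. Assumption~\ref{as:lin} holds with $d=2$: at step 2, let $\phi$ be the indicator vector of $a$ and let $\rho$ be the average of the two transition laws. Playing $a=\zeta_v$ and $v'=v$ is feasible, so $\OPT\ge1/2+\gamma$.

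Suppose that the adversary names $v$. Let $p=\Pr(a\ne\zeta_v)$ and $p'=\Pr(v'\ne v)$ under the learner's policy. The regret in this episode is at least $2\gamma p-p'$. The violation is $\max_i\Pr(v'_i\ne v_i)\ge p'/4$. Hence
\begin{equation}\label{eq:low}
\text{regret}+4\cdot\text{violation}\ge2\gamma p .
\end{equation}

Draw $\zeta$ uniformly. Each episode reveals $Z$, whose law does not depend on the actions. After $n<T$ episodes, let $S_u$ be the sum of the observed values of $Z_u$. The adversary names a codeword $v$ that minimizes $|S_v|$. The posterior odds of $\zeta_v=1$ are $((1+2\gamma)/(1-2\gamma))^{S_v}$. If $|S_v|\le1/\gamma$, these odds lie in $[e^{-8},e^8]$, so any learner has $a\ne\zeta_v$ with conditional probability at least $1/(1+e^8)$.

It remains to show that such a codeword exists with constant probability. Fix $u$ and average over $\zeta_u$. By the arithmetic--geometric mean inequality, every sequence of $n$ observations has probability at least
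\[
2^{-n}(1-4\gamma^2)^{n/2}\ge2^{-n}e^{-k/16}.
\]
Since $1/\gamma=8\sqrt{T/k}\ge1$, a fair random walk of length $n\le T$ ends in $[-1/\gamma,1/\gamma]$ with probability at least $c/\sqrt k$. The events $\{|S_u|\le1/\gamma\}$ are independent across $u$, and their probabilities sum to at least $ce^{k/16}/\sqrt k$. This is bounded below by a positive absolute constant, and hence so is the probability that one of them occurs.

Summing \eqref{eq:low} over episodes gives $\E[R_T+4V_T]\ge c\gamma T$ on average over $\zeta$. As $\gamma T=\sqrt{kT}/8$, some $\zeta$ satisfies the claim.
\end{proof}

\subsection{Standard inequalities}

Write $\E_i$ for expectation given the past before time $i$, and $\Lambda_n=\mathrm{Id}+\sum_{i\le n}\phi_i\phi_i^\top$, where $\phi_i\in\R^d$ and $\|\phi_i\|_2\le1$.

\begin{prop}\label{p:mart}
Let $X_i$ be bounded martingale differences.
\begin{enumerate}
\item[(i)] {\rm\cite{bt}} For $y,v>0$, $\ \Pr\big(|\sum_iX_i|\ge y,\ \sum_i(X_i^2+\E_iX_i^2)\le v\big)\le2e^{-y^2/(2v)}$.
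\item[(ii)] Let $Y_i\in[0,R]$ be adapted and $\eta\in(0,1]$. Each of the following holds with probability at least $1-e^{-L}$:
\[
\sum_iY_i\le(1+\eta)\sum_i\E_iY_i+RL/\eta,\qquad\sum_i\E_iY_i\le2\sum_iY_i+2RL .
\]
\item[(iii)] {\rm\cite{ay}} Suppose that $\phi_i$ is predictable and that $X_i$ lies conditionally in an interval of length $2H$. With probability at least $1-e^{-L}$, for all $n\le T$,
\[
\Big\|\sum_{i\le n}\phi_iX_i\Big\|^2_{\Lambda_n^{-1}}\le H^2\big(d\log(1+T)+2L\big).
\]
\end{enumerate}
\end{prop}
Part (ii) follows from Markov's inequality and $\E_ie^{\lambda Y_i/R}\le\exp((e^\lambda-1)\E_iY_i/R)$, with $\lambda=\eta$ and $\lambda=-1$.

\begin{prop}[\cite{ay}]\label{p:pot}
We have $\sum_{i\le T}\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\le2d\log(1+T)$. If $0\prec\Lambda\preceq\Lambda'$ and $\det\Lambda'\le2\det\Lambda$, then $\|\phi\|^2_{\Lambda^{-1}}\le2\|\phi\|^2_{(\Lambda')^{-1}}$ for every $\phi$.
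\end{prop}

\end{document}
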